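# PAIR ENCODING: THE PRICE OF ONE HIERARCHY IS EXACTLY TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many tokens does a tokenizer lose by serving every vocabulary size from one hierarchy? We show that the loss is a factor of two and that greedy byte-pair encoding (BPE) already attains it. On every string of length $n$, the first $t$ BPE merges leave at most $2L^*(k)+3n\sqrt{k/t}$ tokens, where $L^*(k)$ is the optimal length with $k$ selected-occurrence rules. BPE is therefore a $(2+\varepsilon)$-approximation under a budget slack depending only on $\varepsilon$ and the compression ratio. It needs no slack at all outside a number of budget octaves bounded in the same two parameters. No hierarchy does better: on explicit binary strings, every nested family of encodings loses a factor $2-\varepsilon$ at some budget, even with unlimited computation and polynomial slack. We also determine what ordinary merge lists achieve with polylogarithmic slack. One polynomial-time list is within $2+o(1)$ of optimal at every budget on strings without long repetitions, and within $O(\log n/\log\log n)$ on all strings. Both ratios are optimal for merge lists. All lower bounds are unconditional.

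## 1 INTRODUCTION

A BPE merge list (Sennrich et al., 2016) is trained once and can be cut off at any length. Its tokenizations are nested, since a boundary erased for a small vocabulary stays erased for all larger ones. Optimal encodings at different budgets obey no such constraint. What does nesting cost, and which algorithm pays the least?

Anonymous (2026) obtained a general upper bound. Every string has a binary host whose prunings match every encoding within $O(\log^2 n)$ in both rules and tokens. That paper also proves that a strict rule budget makes sublinear length approximation NP-hard. It gives no lower bound on the loss caused by nesting itself. Its prunings also rely on replacing selected occurrences, which a deployed merge list cannot do. For BPE, the known worst-case result on length is a linear gap (Kozma & Voderholzer, 2026).

**The central identity.** Once the budget slack is large compared with the compression ratio, the best length factor of any hierarchy equals the length factor of BPE, and both equal two. The upper bound holds because each optimal boundary disturbs at most two adjacent pairs of tokens. The lower bound comes from a binary tree of competing segmentations. In it, the gain from an exactly placed boundary at one budget is cancelled by the cost of keeping that boundary at the smaller budgets.

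| Contribution | Main result |
|---|---|
| GREEDY BPE | Length factor $2+\varepsilon$ with slack $9R^2/\varepsilon^2$, and with no slack outside $O(\varepsilon^{-1}\log^2(2R/\varepsilon))$ octaves (Theorem 4.1, Corollary 4.3). |
| NESTING | No hierarchy achieves $2-\varepsilon$, even with slack $n^{\delta}$ on binary strings with $R=O(\log n)$ (Theorem 5.1). |
| MERGE LISTS | With polylogarithmic slack, one list achieves $2+o(1)$ without long repetitions and $O(\log n/\log\log n)$ always (Theorem 6.1). |
| FULL REPLACEMENT | With slack $B$, every merge list can be forced to lose $\Omega(\log n/\log B)$, even at one known budget (Theorem 7.1). |

Table 1: Slack is the factor by which the rule budget is enlarged, and $R=n/L^*$ is the optimal number of symbols per token.

## 2 MODELS AND PRIOR WORK

**Forests and merge lists.** We use the model of Anonymous (2026). A *forest* $F$ for a string $s$ of length $n\ge2$ has acyclic binary rules $X\to UV$ and a sequence of roots whose yields concatenate to $s$. Unreachable rules are discarded. Write $r(F)$ and $L(F)$ for the numbers of rules and roots, and put

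$$L^*(s,k)=\min\{L(F):r(F)\le k\}.$$

By Theorem 3.2 of that paper, this is the optimum of selected-occurrence pair encoding. Any vocabulary of total spelling length $k$, with any segmentation, gives a forest with at most $k$ rules. Our upper bounds therefore hold against such vocabularies too.

A *merge list* is a sequence of full merges. Each replaces all nonoverlapping occurrences of one pair, from left to right, by a fresh label. Let $L_M(s,t)$ be the length after the first $t$ merges of $M$, or after all of them if $M$ is shorter. BPE always merges a most frequent pair. Our results allow any tie-breaking, and frequencies may be counted with or without overlaps.

Let $e(s)$ be the largest integer $e$ such that $z^e$ occurs in $s$ for some nonempty $z$. Logarithms are binary.

**Definition 2.1 (Hierarchy).** A *hierarchy* for $s$ is a sequence of forests $(F_t)_{t\ge0}$ with $r(F_t)\le t$ in which every root boundary of $F_{t+1}$ is a root boundary of $F_t$.

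The prefixes of a merge list form a hierarchy. So do the optimal closed prunings of any host, because they can be taken to be prefixes of one ordering of its rules (Anonymous, 2026, Lemma 4.1). The definition also allows a new dictionary at every budget.

**Pair encoding and tokenization.** For the savings objective $n-L$, the worst-case ratio of BPE with nonoverlapping counts is $(1-e^{-2})/2$ (Baliga et al., 2026a). This gives no multiplicative bound on length. Strict-budget length is hard to approximate even on binary strings (Baliga et al., 2026b). Bastan et al. (2026) give bicriteria algorithms for freely segmented vocabularies, with both factors $O(\log n\log S)$ at storage budget $S$. On real text, BPE is measured to be close to certified optima (Du & Chen, 2026). To our knowledge, no constant length factor under budget slack had been proved for BPE, and no matching lower bound for nested encodings was known.

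**Grammar compression and nested solutions.** The recurrence in Section 4 adapts the analysis of global grammar compressors by Charikar et al. (2005). We combine it with a boundary count familiar from approximate Lempel–Ziv parsing (Fischer et al., 2015). Section 6 uses the letter partitions and boundary popping of Jeż (2013), in a form close to the popped sequences of I (2017). Morgan (2024) batches BPE merges to speed up training. Binary expansions of run lengths underlie the RePair lower bound of Bannai et al. (2021), and Baliga et al. (2026b) study full merges on unary strings. Our bound in Section 7 applies to every merge list. The term *price of hierarchy* comes from clustering (see Arutyunova & Röglin, 2022). An early result of this kind is the constant $1/\ln 2$ for nested subdivisions of a circle (de Bruijn & Erdős, 1949).

## 3 THE LOCAL GEOMETRY OF FULL MERGES

An *adjacency* is an occurrence of two consecutive current tokens. Its *type* is their ordered pair of labels, and its *span* is the interval of $s$ that they cover. Each symbol lies in at most two spans. Each position between symbols lies strictly inside at most two spans.

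We need two known facts and include their proofs.

**Lemma 3.1 (Isolation; Baliga et al., 2026a, Lemma 5).** *After a merge list is applied to $s$, the tokens between two surviving boundaries are those obtained by applying the list to that substring alone. In particular, at a fixed time the spelling of an adjacency determines its type.*

*Proof.* Both boundaries survive every merge. Each scan therefore enters the substring with its first token unused and does not join its last token to the next one. By induction over the merges, it makes the same replacements as the scan of the isolated substring. □

**Lemma 3.2 (Factor count; Charikar et al., 2005).** *For $m\ge2$, at most $r(F)(m-1)$ distinct strings of length $m$ occur inside the roots of a forest $F$.*

*Proof.* An occurrence crosses the cut between the children of the lowest node containing it. That node's rule and one of $m-1$ offsets determine the string. □

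## 4 GREEDY BPE IS WITHIN TWO OF EVERY FOREST

**Theorem 4.1 (Length guarantee for BPE).** *For every string $s$ and all integers $k,t\ge1$,*

$$\boxed{L_{\rm BPE}(s,t)\le 2L^*(s,k)+3n\sqrt{k/t}.}\tag{1}$$

*The bound also holds if the $t$ greedy merges follow an arbitrary initial merge list. With $R=n/L^*(s,k)$, any $t\ge 9R^2k/\varepsilon^2$ gives length at most $(2+\varepsilon)L^*(s,k)$.*

The proof shows that many adjacencies inside optimal tokens force one type to be frequent.

**Lemma 4.2 (Frequent type).** *Apply any merge list to $s$, and let $f$ be the largest number of adjacencies of one type. Fix an occurrence of a substring $z$ and a forest for $z$ with at most $k$ rules. The number $I$ of adjacencies lying inside its roots satisfies $I^3\le\frac92kf|z|^2$.*

*Proof.* Assume $I>0$. By Lemmas 3.1 and 3.2, at most $fkx^2/2$ of these adjacencies have span length at most $x$. Their span lengths sum to at most $2|z|$. With $q=\sqrt{2I/(fk)}$,

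$$2|z|\ \ge\ \int_0^q\Big(I-\frac{fkx^2}{2}\Big)\,dx=\frac{2Iq}{3}.$$

Squaring gives the claim. □

*Proof of Theorem 4.1.* Fix an optimal forest with $L=L^*(s,k)$ roots. Let $N_i$ be the length after $i$ greedy merges, and put $E_i=N_i-2L$. We may assume $E_t>0$, so that $E_i>0$ for all $i\le t$.

The $L-1$ interior root boundaries lie strictly inside at most $2(L-1)$ spans. Hence more than $E_i$ of the $N_i-1$ adjacencies lie inside roots. Lemma 4.2 gives $f\ge 2E_i^3/(9kn^2)$.

Merging a type with $f$ adjacencies makes at least $f/2$ replacements. Under either counting convention, the greedy step therefore satisfies

$$E_i-E_{i+1}\ge \frac{E_i^3}{9kn^2}.$$

Convexity of $x^{-2}$ gives

$$E_{i+1}^{-2}\ge E_i^{-2}+2E_i^{-3}(E_i-E_{i+1})\ge E_i^{-2}+\frac{2}{9kn^2}.$$

Summing yields $E_t^2\le 9kn^2/(2t)$. No property of the initial list was used. □

**Strict budgets.** Theorem 4.1 also limits how often a strict budget can be costly. An *octave* is a range of budgets $[2^i,2^{i+1}]$ with $i\ge0$.

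**Corollary 4.3 (Most strict budgets).** *Let $0<\varepsilon\le1$, $K\ge2$ and $R=n/L^*(s,K)$. On all but $O(\varepsilon^{-1}\log^2(2R/\varepsilon))$ octaves contained in $[1,K]$, every budget $t$ satisfies*

$$L_{\rm BPE}(s,t)\le(2+\varepsilon)L^*(s,t).$$

*Proof.* Put $d=\lceil\log(36R^2/\varepsilon^2)\rceil$. For $t$ in an octave $i\ge d$, inequality (1) gives

$$L_{\rm BPE}(s,t)\le2L^*(s,2^{i-d})+\tfrac{\varepsilon}{2}L^*(s,t).$$

A violation therefore forces $L^*(s,2^{i-d})/L^*(s,2^{i+1})>1+\varepsilon/4$. These ratios are all at least one, and their product over $i$ telescopes to at most $R^{d+1}$. At most $d+(d+1)\log R/\log(1+\varepsilon/4)$ octaves contain a violation. □

The number of exceptional octaves depends only on $R$ and $\varepsilon$. This is consistent with the linear hardness of Anonymous (2026), whose YES instances have $R=n$.

**Parts of a corpus.** The same run of BPE also competes with a tokenizer designed for any one part of its input, such as one language.

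**Corollary 4.4 (Every substring).** *After $t$ BPE merges on $s$, every occurrence of every substring $z$ meets at most*

$$2L^*(z,k)+1+(9kn|z|^2/t)^{1/3}$$

*tokens, for every $k\ge1$.*

*Proof.* A merge never increases $f$: old types gain no adjacencies, and a new type has at most as many as there were replacements. Each greedy step removes at least $f/2$ tokens, so $f\le2n/t$ after $t$ steps. If $N$ tokens meet $z$, at least $N-2L^*(z,k)-1$ of their adjacencies lie inside the roots of an optimal forest for $z$. Apply Lemma 4.2. □

## 5 NO HIERARCHY BEATS TWO

The coefficient in (1) cannot be improved by a better choice of merges, by selected occurrences, or by unlimited computation.

**Theorem 5.1 (Nesting barrier).** *For every $0<\varepsilon\le1$ there are constants $\delta,C>0$ and infinitely many binary strings $s$, each with integers $B\ge n^\delta$ and $K$, such that*

$$n/L^*(s,K)\le C\log n,\qquad e(s)\le C\log n,$$

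*and every hierarchy for $s$ has a budget $k$ with $1\le k\le K/B$ and*

$$L(F_{Bk})>(2-\varepsilon)L^*(s,k).$$

Both lengths are nonincreasing in the budget. Hence $L(F_t)>(2-\varepsilon)L^*(s,t)$ throughout $[k,Bk]$, a range of $\Omega(\log n)$ octaves. On the same strings, BPE exceeds $2+\varepsilon$ on only $O((\log\log n)^2)$ octaves below $K$. The constant in Corollary 4.3 is thus optimal as well.

**Corollary 5.2 (Exact price of hierarchy).** *Call $c$ achievable if there is a function $\varphi(B)\to0$ such that every string has a hierarchy with*

$$L(F_{Bk})\le cL^*(s,k)+\varphi(B)\,n\qquad\text{for all integers }k,B\ge1.$$

*The least achievable constant is $2$, and BPE achieves it.*

### 5.1 A tree of competing segmentations

Fix an integer $J\ge12/\varepsilon$, and let $u$ be a large even integer. List the nodes of the complete binary tree with depths $0,\dots,J$ in in-order. Give each node a *cell* of two consecutive *slots*.

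For $0\le j<J$, cut the slot sequence in the middle of every depth-$j$ cell. This gives $2^j+1$ *level-$j$ blocks*. Each level-$j$ block $\beta$ has its own variable $\xi_\beta\in\{0,1\}^{2^ju}$. A slot spells, in a fixed order, the variables of all blocks of all levels that do **not** contain it.

An assignment to the variables thus gives a word of length $\lambda=\Theta_J(u)$. Let $s$ concatenate the words of all $Q=2^{\Theta_J(u)}$ assignments, so that $n=\lambda Q$. Put

$$k_j=\lambda Q\,2^{-2^ju},\qquad B=2^{u/2},\qquad K=Bk_0,\qquad \eta=\lambda^22^{-u/2}.$$

Then $k_0>k_1>\dots>k_{J-1}$, and $B\ge n^\delta$ for some $\delta=\delta(J)>0$. Take $u$ large enough that $\eta\le\varepsilon/4$.

The content of a level-$j$ block $\beta$ does not depend on $\xi_\beta$, so it takes at most $Q2^{-2^ju}$ values. Building every value of every level-$j$ block symbol by symbol gives

$$L^*(s,k_j)\le(2^j+1)Q.\tag{2}$$

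### 5.2 Intervals that every forest must cut

Let $v$ have depth $j<J$. An *arm* of $v$ is the interval of cells from $v$ to one of its children, inclusive. The two arms lie in the subtree of $v$ and share only the cell of $v$.

**Lemma 5.3 (Arms are cut).** *In any forest for $s$ with at most $Bk_j$ rules, a given arm of a depth-$j$ node lies inside a root in at most $\eta Q$ of the words.*

*Proof.* The arm contains the cells of $v$, of its child, and of the subtree lying between them. It therefore contains a whole cell of every depth $j,\dots,J$, and is contained in no block of level $j$ or deeper. At each level $i<j$, it is contained in at most one block.

If a block does not contain the arm, some slot of the arm spells that block's variable. The arm's content thus determines all but at most $\sum_{i<j}2^iu=(2^j-1)u$ bits of the assignment.

By Lemma 3.2, at most $Bk_j\lambda$ strings of the arm's length occur inside roots. The number of words in question is at most $Bk_j\lambda\,2^{(2^j-1)u}=\eta Q$. □

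### 5.3 From nested boundaries to the factor two

*Proof of Theorem 5.1.* Fix a hierarchy. Let $c_j(v)$ be the fraction of words in which the cell of $v$ contains the last symbol of some root of $F_{Bk_j}$. Nesting gives $c_i(v)\le c_j(v)$ for $i<j$. Define

$$\ell_j=\frac{L(F_{Bk_j})}{Q}\ge\sum_vc_j(v),\qquad a_j=\sum_{\operatorname{depth}(v)=j}c_j(v)\le2^j.$$

Let $v$ have depth $j$. By Lemma 5.3, the values $c_j$ sum to at least $1-\eta$ over each arm of $v$. They therefore sum to at least $2(1-\eta)-c_j(v)$ over its subtree. By nesting, the nodes of each depth $i<j$ contribute at least $a_i$ more. Hence

$$\ell_j\ \ge\ 2^{j+1}(1-\eta)-a_j+\sum_{i<j}a_i.\tag{3}$$

Multiply (3) by $2^{-j}$ and sum over $0\le j<J$. The coefficient of every $a_i$ is

$$-2^{-i}+\sum_{j=i+1}^{J-1}2^{-j}=-2^{-(J-1)}.$$

Since $\sum_ia_i<2^J$, we obtain

$$\sum_{j<J}2^{-j}\ell_j\ge2J(1-\eta)-2,\qquad\text{whereas}\qquad\sum_{j<J}2^{-j}(2^j+1)<J+2.$$

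Some $j$ therefore has $\ell_j/(2^j+1)\ge2-6/(J+2)-2\eta>2-\varepsilon$. By (2), the budget $k=k_j$ is as required.

Lemma 5.3 with $j=0$ gives $L^*(s,K)\ge(1-\eta)Q$, so $n/L^*(s,K)\le2\lambda=O_J(\log n)$.

Finally, a substring $z^{3\lambda}$ would contain a whole word together with its translate by $\lambda|z|$ symbols. That translate would be another word with the same spelling. All words are distinct, so $e(s)<3\lambda$. □

*Proof of Corollary 5.2.* Theorem 4.1 gives $c=2$ with $\varphi(B)=3/\sqrt B$.

For the converse, regard the content of each slot as one letter of a large alphabet. The proof above is unchanged, except that $\lambda$ is now the number of slots and does not depend on $u$. Since $n\le2\lambda L^*(s,k)$, an achievable $c$ satisfies $2-\varepsilon<c+2\lambda\varphi(2^{u/2})$. Let $u\to\infty$ and then $\varepsilon\to0$. □

## 6 ONE MERGE LIST AT POLYLOGARITHMIC SLACK

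The slack in Theorem 4.1 is large on highly compressible strings. We reduce it by merging frequent pairs in batches whose members do not interfere. Put $h=\lfloor\log n\rfloor+1$.

**Algorithm 1** Batched merge list

**Input:** string $s$  **Output:** merge list $M$

```
w ← s;  M ← empty list
while |w| > 1 do
    S ← a smallest set of types covering at least (|w|−1)/h adjacencies
    if types ab with a ≠ b supply at least half of those adjacencies then
        // pair step
        partition all labels into (A_L, A_R) so that at least a quarter
            of these unequal adjacencies have type in A_L × A_R
        append and apply the merge of every type in S ∩ (A_L × A_R)
    else
        // run step
        for each aa in S, append and apply the merge aa, then the square
            of the new label, and so on while that square occurs
return M
```

The set $S$ is found by sorting frequencies. The partition is found by conditional expectations from a uniformly random partition. The algorithm is deterministic and runs in polynomial time.

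**Theorem 6.1 (Universal merge list).** *For all integers $k\ge1$ and $B\ge(3h)^{16}$, with $R=n/L^*(s,k)$, the output of Algorithm 1 satisfies*

$$\boxed{L_M(s,Bk)\le\Big(1+\frac2h\Big)\Big(2+250\,\frac{\log R}{\log B}\Big)L^*(s,k).}$$

*If $e(s)\le B^{1/5}$, the term $250\log R/\log B$ may be omitted. The list depends only on $s$.*

Polylogarithmic slack thus gives ratio $O(\log n/\log\log n)$ on all strings. It gives ratio $2+o(1)$ when $e(s)$ is polylogarithmic, which is optimal by Theorem 5.1.

**Why batching suffices.** A pair step replaces disjoint adjacencies and removes at least $(|w|-1)/(8h)$ tokens. A run step rewrites each selected maximal run $a^m$ as at most $h$ tokens, one for each set bit of $m$, in decreasing order of length. It removes at least $(|w|-1)/(4h)$ tokens. There are therefore at most

$$P=8h^2$$

steps, each appending at most $h|S|$ merges. So few steps leave the surrounding text little opportunity to change how an optimal token is split. The next lemma, proved in Appendix A, makes this precise.

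**Lemma 6.2 (Few types cover most adjacencies).** *Let $b\ge16h^4$ be a power of two, and let $F$ be a forest for $s$ with at most $k$ rules and $L$ roots. Before any step of Algorithm 1, some set of at most $8P^2b^2k$ types covers all but*

$$2(L-1)+50L\,\frac{\log(n/L)}{\log b}$$

*adjacencies. If $e(s)\le b$, the second term may be omitted.*

*Proof of Theorem 6.1.* Let $b$ be the largest power of two with $8b^4\le B$. Then $b>(B/128)^{1/4}$, and the hypothesis on $B$ gives $b\ge16h^4$ and $b\ge B^{1/5}$. Apply Lemma 6.2 to an optimal forest, and let $Y$ be its bound on uncovered adjacencies.

While $(|w|-1)(1-1/h)\ge Y$, the types from the lemma cover at least $(|w|-1)/h$ adjacencies. Hence $|S|\le8P^2b^2k$. These steps together append at most

$$8hP^3b^2k=2^{12}h^7b^2k\le8b^4k\le Bk$$

merges. After them, either $|w|=1$ or $|w|-1<Y/(1-1/h)\le(1+2/h)Y$. Both cases give the stated bound. □

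## 7 THE LOGARITHMIC COST OF FULL REPLACEMENT

Long repetitions force the second term in Theorem 6.1, even when the budget is known in advance.

**Theorem 7.1 (Full-replacement barrier).** *For all integers $B\ge2$ and $1\le J\le B$, there are a binary string $s$ with $\log n=\Theta(J\log B)$ and a budget $k$ such that every list of at most $Bk$ merges leaves at least $(J/10)L^*(s,k)$ tokens.*

The ratio is $\Omega(\log n/\log B)$. For fixed $c$ and large $J$, taking $B=J^{c+1}$ shows that slack $\log^cn$ forces ratio $\Omega_c(\log n/\log\log n)$.

### 7.1 Full merges read run lengths in binary

**Lemma 7.2 (Alignment).** *Let $t\ge2$, apply at most $t$ merges to $0^N$, and let $y$ be a power of two. If a token starts more than $ty$ symbols before the right end and ends fewer than $y$ symbols before it, then its starting offset from the left end is a multiple of $y$.*

*Proof.* Assume $y\ge2$. The sequence always consists of copies of one *main label* $X$, followed by a tail containing no $X$. Initially $X=0$ and the tail is empty.

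The merge $XX$ creates the next main label and moves at most one leftover $X$ into the tail. Any other merge absorbs at most the last $X$ into the tail. Each merge thus lengthens the tail by at most $|X|$, which is a power of two.

Suppose the main label reaches length $y$. At that moment the tail has length at most $ty/2$, and every boundary farther from the right end is at a multiple of $y$. Later merges add no boundaries, so the claim follows.

Otherwise every final token has length at most $ty/2$. The token in the statement is longer than $(t-1)y\ge ty/2$, so it cannot exist. □

### 7.2 An arithmetic progression of runs

*Proof of Theorem 7.1.* Let $m$ be the power of two in $[2^{11}B^3,2^{12}B^3)$, and set

$$Q=m^4,\qquad G=m^6,\qquad A=\sum_{j=0}^{J-1}G^j,\qquad s=1\prod_{r=0}^{Q-1}\big(0^{rA}1\big),\qquad k=6m.$$

Then $\log n=\Theta(J\log B)$.

**A short forest.** The binary method builds $0^A$ with at most $12J\log m\le m$ rules. Another $4m$ rules build $0^{xm^iA}$ for all $1\le x\le m$ and $0\le i\le3$. Writing $r$ in base $m$ splits its run into at most four such tokens. The run for $r=0$ is empty, so $L^*(s,k)\le(Q+1)+4(Q-1)\le5Q$.

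**Isolating the runs.** Fix a list of at most $t=Bk$ merges, and note that $t+2\le7Bm<m^2$. At most $t$ of the substrings $10^{rA}1$ lie inside a token, because the cut of each rule is crossed by at most one of them.

For every other $r$, write $rA=\alpha+N+\beta$. Here $\alpha$ and $\beta$ count the zeros of the run taken by the tokens containing the two flanking ones. Each is determined by a label, so each has at most $t+1$ possible values. By Lemma 3.1, the middle part $0^N$ is tokenized as if it stood alone.

**A token at most scales.** For $0\le j<J$, put $y_j=QG^j$. Say that the run *hits scale $j$* if a token of its middle part starts at a distance in $[G^j,ty_j]$ from that part's right end. These ranges are disjoint because $tQ<G$.

Suppose the run misses scale $j$. Either $N<G^j$, or some token starts at distance greater than $ty_j$ and ends at distance less than $G^j$. In the latter case Lemma 7.2 applies. In both cases

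$$rA\equiv\alpha+\beta+\ell+x\pmod{y_j},\qquad 0\le x<G^j,$$

where $\ell$ is zero or the length of an all-zero label. The residue of $rA$ therefore lies in one of at most $(t+2)^3$ fixed cyclic intervals of length $G^j$.

All $J$ base-$G$ digits of $rA$ equal $r$, so $rA\bmod y_j$ lies in $[rG^j,(r+1)G^j)$. Each cyclic interval meets at most two of these ranges. The number of runs that miss scale $j$ or lie inside a token is thus at most

$$2(t+2)^3+t\le686B^3m^3+m^2<Q/2.$$

At least $Q/2$ runs hit each of the $J$ scales, which gives at least $JQ/2$ tokens. □

## 8 THE REMAINING FRONTIER

With slack large relative to the compression ratio, nesting costs exactly two, and BPE is an optimal hierarchy in the worst case. A tokenizer family with a better guarantee must allow erased boundaries to reappear as its vocabulary grows. With polylogarithmic slack, the optimal ratio of merge lists is two without long repetitions and $\Theta(\log n/\log\log n)$ in general.

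The length ratios are tight, but the slack bounds are not claimed to be. In particular, Theorem 6.1 uses $O(\log^{16}n)$ slack where Anonymous (2026) uses $O(\log^2n)$. Two ratios also remain undetermined. For selected-occurrence hierarchies with polylogarithmic slack on arbitrary strings, our bounds are $2$ and $O(\log n/\log\log n)$. For a merge list tailored to one budget, with slack large relative to the compression ratio, we do not know whether two can be beaten.

## A FEW TYPES COVER MOST ADJACENCIES

This appendix proves Lemma 6.2. Write $b=2^g$ and $Z=Ph=8h^3$.

### A.1 Cores and popped pieces

Fix the yield $z$ of a nonterminal of $F$. As Algorithm 1 runs, we maintain an interval of $z$ called its *core*, initially all of $z$. The invariant is that both ends of a nonempty core are token boundaries in every occurrence of $z$ in $s$. By Lemma 3.1, the core then has the same tokens in every occurrence.

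Just before each step, remove at most one *piece* from the left end of the core, and then at most one from the right end of what remains.

- **Pair step.** Remove the first token if it belongs to $A_R$. Remove the last token if it belongs to $A_L$.
- **Run step.** Remove the core's first maximal run if its label is selected. Do the same with its last maximal run.

In a pair step, each end of the remaining core has an $A_R$ token on its left or an $A_L$ token on its right. In a run step, each end separates different labels or touches an unselected label. The step erases neither end, so the invariant persists.

A piece whose removal empties the core is *central*. The other pieces are *left* or *right* pieces. There are at most $P$ left pieces, at most $P$ right pieces, and at most $2P$ pieces in total. They depend on $z$ but not on its occurrence.

When removed, a piece consists of $m$ copies of one token $c$, with $m=1$ in a pair step. Call it *heavy* if $m>b$. Since a run step rewrites each selected maximal run as at most $h$ tokens,

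$$\text{after its own step, a piece meets at most } h \text{ tokens in every occurrence.}\tag{4}$$

Now fix the time at which the lemma is applied. A *core adjacency* has both tokens in the core. By (4), at most $2Z$ tokens meet the pieces. An occurrence of $z$ therefore contains at most $4Z$ non-core adjacencies.

### A.2 Core adjacencies

Consider a rule $X\to UV$ and one node labelled $X$. Each core adjacency of that node is of one of three kinds:

- It has the cut between the children strictly inside its span. There are at most two of these.
- It is a non-core adjacency inside a child. There are at most $8Z$ of these.
- It is a core adjacency of a child.

Core tokens do not depend on the occurrence. Each rule therefore adds at most $8Z+2$ core types to those of its children. All cores together use at most $k(8Z+2)$ types.

### A.3 Marked positions

Consider a heavy left piece $c^m$ in one occurrence of $z$, at the time of its removal. The maximal run containing it stops at its right end, since the next core token differs from $c$. Its *overhang* is the number of further copies of $c$ in that run on its left. The overhang determines all token boundaries inside the piece immediately after the step. Define overhang symmetrically for heavy right pieces.

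A heavy piece is *wild* in an occurrence if it is central or its overhang exceeds $Z$.

Mark the following positions of $z$:

1. both ends of every piece, and both ends of the first and last current core tokens;
2. all boundaries between copies of $c$ in every non-heavy piece;
3. in every heavy non-central piece, all boundaries that would result from an overhang in $\{0,\dots,Z\}$.

These marks do not depend on the occurrence. Item 3 marks at most $(Z+1)h\le b$ positions per piece, so there are at most $2P(b+2)+4\le3Pb$ marks.

Boundaries only disappear over time. Each endpoint of a non-core adjacency inside $z$ is therefore marked or lies strictly inside a wild piece. By Lemma 3.1, the adjacencies with two marked endpoints have at most $(3Pb)^2/2$ types.

### A.4 Inside a wild piece

Let $c^m$ be wild in some occurrence. Immediately after its step, the tokens lying wholly inside it spell distinct powers $c^{2^j}$ with $j\le\log m$, in decreasing order. Group them by $\lfloor j/g\rfloor$. Each group tiles an interval, and there are at most $(\log m)/g+1$ groups.

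The *dividing points* are the two ends of the piece, together with its interior token boundaries at that moment that do not separate two tokens of one group. Since $m>2^g$, their number is at most

$$(\log m)/g+4\le5(\log m)/g.$$

Call a current adjacency *exceptional* if a dividing point lies strictly inside its span. The piece causes at most $10(\log m)/g$ exceptional adjacencies.

A non-exceptional adjacency with an endpoint strictly inside the piece lies between consecutive dividing points. Its span is a union of tokens from that earlier moment, so these tokens belong to a single group $i$. It therefore spells $c^{x2^{gi}}$ with $1\le x<b$ and $0\le i<h$. Over all pieces of $z$, such adjacencies have at most $2Phb$ types.

### A.5 Wild pieces grow geometrically

In one occurrence of $z$, let $c_1^{m_1},\dots,c_q^{m_q}$ be the wild left pieces in order of removal.

When $c_{i+1}^{m_{i+1}}$ is removed, the earlier left pieces meet at most $Z$ tokens by (4). These tokens lie immediately to its left. Its overhang exceeds $Z$, so all of them are copies of $c_{i+1}$. At most $h$ of them cover the piece $c_i^{m_i}$. Since $m_i>b\ge h^2$,

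$$|c_{i+1}|\ge\frac{m_i|c_i|}{h}\ge\sqrt{m_i}\,|c_i|.$$

Also $m_q|c_q|\le|z|$. Multiplying these inequalities gives $\sum_i\log m_i\le2\log|z|$.

The same bound holds for right pieces, and a central piece contributes at most $\log|z|$. The occurrence therefore has at most $50(\log|z|)/g$ exceptional adjacencies.

### A.6 Completing the count

Take the types counted in A.2, A.3 and A.4 for all nonterminals of $F$. Their number is at most

$$k\Big(8Z+2+\tfrac92P^2b^2+2Phb\Big)\le8P^2b^2k.$$

They cover every non-exceptional adjacency inside a root. At most $2(L-1)$ adjacencies lie inside no root. By concavity of the logarithm, the number of exceptional adjacencies is at most

$$\frac{50}{g}\sum_{\text{roots }z}\log|z|\le\frac{50L\log(n/L)}{\log b}.$$

If $e(s)\le b$, no piece is heavy and no adjacency is exceptional. This proves Lemma 6.2. □
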